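# A Sharp Sample Size Threshold for Minimum Density Power Divergence Estimation in the Multivariate Normal Model

Claude

*Autonomous unpublished manuscript*

## Summary

We ask how many observations are needed to fit a $p$-variate normal distribution, with unrestricted mean and covariance matrix, by minimising the density power divergence with parameter $0<\alpha\le1$. The answer is $n^*=p(1+\alpha)^{1+p/2}/\alpha$, which exceeds $ep^2/2$ for every $\alpha$. If $n<n^*$, the criterion has no minimiser, whatever the data. If the data are normal, $p\to\infty$, $\log n=O(p)$ and $n\ge(1+\eta)n^*$ for a fixed $\eta>0$, then with probability tending to one the minimiser is unique. It is consistent, and the error in the mean obeys the classical fixed-dimension variance formula. Here $\alpha$ may vary with $p$. In the same setting we find the sharp threshold for withstanding $m$ arbitrary outliers: each outlier costs as much as one dimension. For fixed $\alpha$ we also find the exact exponential order of the much smaller sample size at which the estimating equations acquire a root near the truth.

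*Some key words:* Breakdown; Existence of estimators; High dimension; Phase transition; Robustness; Wishart determinant.

## 1. Introduction

Basu, Harris, Hjort & Jones (1998) proposed estimating a parameter by minimising

$$H_n(\theta)=\int f_\theta^{1+\alpha}(y)\,dy-\Big(1+\frac1\alpha\Big)n^{-1}\sum_{i=1}^n f_\theta^\alpha(Y_i).\tag{1.1}$$

They made two separate calculations for normal models. In one dimension, a point mass causes breakdown once its weight exceeds $\alpha/(1+\alpha)^{3/2}$. In $p$ dimensions, the asymptotic variance of the estimated mean is that of the sample mean multiplied by

$$V=\Big(1+\frac{\alpha^2}{1+2\alpha}\Big)^{1+p/2}.\tag{1.2}$$

Putting the two together raises a question. Any $p$ observations lie on a hyperplane, so every sample contains a degenerate component of weight $p/n$. How large must $n$ be before the estimator is safe from its own uncontaminated data, and how much larger before (1.2) describes it?

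The existence and consistency results for the global minimiser that we know of keep $p$ fixed; see Fujisawa & Eguchi (2006) and Chakraborty, Basu & Ghosh (2022) for normal mixtures. Jones, Hjort, Harris & Basu (2001) and Kuchibhotla, Mukherjee & Basu (2019) discuss spurious minima of related criteria. Roy, Sarkar, Ghosh & Basu (2023) bound the breakdown point of the functional under conditions on the contaminating sequence. Chakraborty, Basu & Ghosh (2024) report that the multivariate estimator often cannot be computed when $p$ or $\alpha$ is large, and they turn to componentwise fitting. Ghosh, Agostinelli & Basu (2026) use composite divergences instead.

This paper shows that the two sample sizes in the question agree to first order. Existence is settled by a simple count. The main work is to prove, for normal data with $p\to\infty$ and $\log n=O(p)$, that any fixed proportion of additional data makes the global minimiser accurate. Ordinary uniform convergence does not give this. At the threshold, with $\alpha$ fixed, the weights of all the observations add up to a multiple of $p$, while the model has about $p^2/2$ parameters.

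In §2 we give the existence condition and state the main theorems, which are proved in §3. In §4 we study roots of the estimating equations below the threshold. Some remarks follow in §5.

## 2. The threshold

### 2·1. The criterion and its estimating equations

Let $f_\theta$ be the $N_p(\mu,\Sigma)$ density, with $\theta=(\mu,\Sigma)$ and $B=\Sigma^{-1}$. Throughout, $0<\alpha\le1$ and

$$\beta=\frac{\alpha}{1+\alpha},\qquad w=(1+\alpha)^{-p/2},\qquad \kappa=\beta w,\qquad n^*=\frac p\kappa .$$

Put $h_\theta(y)=\exp\{-\alpha(y-\mu)^TB(y-\mu)/2\}$ and $W_n=n^{-1}\sum_ih_\theta(Y_i)$, and let $d_i^2=(Y_i-\mu)^TB(Y_i-\mu)$. Evaluating the integral in (1.1) shows that $H_n$ is a negative constant times

$$\Psi_n(\theta)=(\det B)^{\alpha/2}(W_n-\kappa).\tag{2.1}$$

Let $\bar Y_\pi$ and $S_\pi$ be the mean and covariance matrix of the data under the weights $\pi_i=h_\theta(Y_i)/(nW_n)$. The estimating equations are

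$$\mu=\bar Y_\pi,\qquad S_\pi=(1-u)\Sigma,\qquad\text{where } u=\kappa/W_n.\tag{2.2}$$

In particular, every root has $W_n\ge\kappa$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. For a pair, $\|(\mu,\Sigma)\|_F^2=|\mu|^2+\|\Sigma\|_F^2$.

### 2·2. Existence

The following elementary condition is of a type familiar from M-estimation of scatter (Kent & Tyler, 1991, 1996).

**Theorem 2·1.** *Let $j$ be the largest number of observations on one affine hyperplane. If $j>n\kappa$, then $H_n$ is unbounded below. If $j<n\kappa$, then $H_n$ attains its minimum. Hence no data set of size $n<n^*$ has an estimate, while a random sample of size $n>n^*$ from a density has one almost surely.*

*Proof.* Suppose $j>n\kappa$. Take $\mu$ on the hyperplane, let $a$ be its unit normal, and put $B=\delta I+taa^T$. For small enough $\delta$, the difference $W_n-\kappa$ exceeds a positive constant for all $t>0$. Thus $\Psi_n\to\infty$ as $t\to\infty$.

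Suppose $j<n\kappa$. Since $W_n\to1$ along $B=\delta I$ as $\delta\to0$, the function $\Psi_n$ takes some value $\psi>0$. On the set $\{\Psi_n\ge\psi\}$, $\det B$ is bounded away from zero and $W_n>\kappa$. With $k=\lceil n\kappa\rceil$, the $k$th largest of the $h_\theta(Y_i)$ is therefore at least $(n\kappa-k+1)/n>0$. So some $k$ observations have bounded $d_i^2$. No $k$ observations lie on a hyperplane, and there are finitely many such subsets, so $B$ is bounded above. It is then bounded below as well, and $\mu$ is bounded. The set is therefore compact.

Finally, $j\ge\min(n,p)$ always, and $j=p$ almost surely under a density when $n\ge p$. □

The quantity $1/\kappa$ is smallest at $\alpha=2/p$, where it equals $(p/2)(1+2/p)^{1+p/2}$. Hence

$$n^*>ep^2/2\qquad\text{for every }\alpha.\tag{2.3}$$

### 2·3. Behaviour above the threshold

Let $X_1,\dots,X_n$ be independent and normal. By affine equivariance we take the true parameter to be $\theta_0=(0,I)$. The data $Y_1,\dots,Y_n$ are obtained by replacing at most $m$ of the $X_i$ with arbitrary points, which may depend on the whole sample. We let $p\to\infty$ and allow $\alpha\in(0,1]$, $n$ and $m$ to depend on $p$, subject to two assumptions.

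A1: $\log n=O(p)$.

A2: $n\kappa\ge(1+\eta)(p+m)$ for a fixed $\eta>0$.

When $m=0$, A2 says that $n\ge(1+\eta)n^*$.

**Theorem 2·2.** *Assume A1 and A2 with $m=0$. With probability tending to one, $H_n$ has a unique minimiser $(\hat\mu,\hat\Sigma)$. Moreover:*

*(i) $|\hat\mu|^2=\{1+o_P(1)\}\,pV/n$, and $pV/n=O(1/p)$;*

*(ii) $(n/V)^{1/2}a^T\hat\mu$ is asymptotically $N(0,1)$ for any nonrandom unit vectors $a=a_p$;*

*(iii) $\|\hat\Sigma-I\|\to0$ in probability, and $\|\hat\Sigma-I\|_F^2=O_P(p^2V/n)$.*

**Theorem 2·3.** *Assume A1 and A2. There is a constant $C$ such that, with probability tending to one and simultaneously for all replacements, $H_n$ attains its minimum and every minimiser satisfies*

$$|\hat\mu|\le C,\qquad C^{-1}I\preceq\hat\Sigma\preceq CI.$$

*Conversely, if $n\kappa<p+m$, some replacement makes $H_n$ unbounded below.*

The converse follows from Theorem 2·1, by moving $m$ observations onto a hyperplane through $p$ others. Thus $n\kappa$ is a budget shared by dimensions and outliers. For $p=1$, $\kappa$ is the breakdown constant of Basu et al. (1998).

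### 2·4. Some numerical values

**Table 1.** The threshold $n^*$, to three significant figures.

| $\alpha$ | $p=5$ | $p=10$ | $p=20$ | $p=50$ | $p=100$ |
|---|---|---|---|---|---|
| 0.10 | 69.8 | 177 | 571 | 5960 | $1.29\times10^5$ |
| 0.25 | 43.7 | 153 | 931 | $6.62\times10^4$ | $3.50\times10^7$ |
| 0.50 | 41.3 | 228 | 3460 | $3.79\times10^6$ | $1.91\times10^{11}$ |
| 1.00 | 56.6 | 640 | $4.10\times10^4$ | $3.36\times10^9$ | $2.25\times10^{17}$ |

Asymptotic efficiency gives little warning of these figures. At $p=50$ and $\alpha=0.1$ the efficiency $1/V$ is 0.81, yet nearly 6000 observations are needed. If $\alpha$ is chosen to hold $V>1$ fixed as $p$ grows, then $\alpha^2\sim2(\log V)/p$ and $\log n^*\sim(\tfrac12p\log V)^{1/2}$.

By (2.3), a design with $n=10p$ and $p\ge10$, as used by Ghosh et al. (2026), is below the threshold for every $\alpha$. An algorithm for the ordinary estimator can there return at best a root of (2.2).

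## 3. Proofs of Theorems 2·2 and 2·3

### 3·1. Preliminaries

The letters $c$ and $C$ denote positive constants that do not depend on $p$. Inequalities are asserted for large $p$, on events of probability tending to one that depend only on the $X_i$. Write $P_ng=n^{-1}\sum_ig(X_i)$ and $h_0=h_{\theta_0}$.

Let $v=\{1+\alpha^2/(1+2\alpha)\}^{p/2}$, so that $v\le V\le4v/3$. Then $Eh_0=w$ and $Eh_0^2=w^2v$. Weighting the law of $X$ by $h_0$ gives $N\{0,(1-\beta)I\}$, and weighting by $h_0^2$ gives $N\{0,I/(1+2\alpha)\}$. Since $wv=(1+\beta)^{-p/2}$, A2 gives

$$n/v\ge(p/\beta)(1+\beta)^{p/2}\ge p^2/2.\tag{3.1}$$

In particular $pV/n=O(1/p)$. Also $\operatorname{var}(P_nh_0/w)\le v(\log v)/n\le\alpha^2/p$, so that $P_nh_0=w\{1+o_P(\alpha)\}$.

Put $\gamma=\eta/\{3(1+\eta)\}$. Then $p+m\le(1-3\gamma)n\kappa$, and hence

$$p+m+2\le(1-2\gamma)n\kappa.\tag{3.2}$$

No hyperplane contains more than $p+m$ of the $Y_i$, so $\Psi_n$ has a maximiser by Theorem 2·1. As $\beta\le1/2$, every maximiser $\theta$ satisfies

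$$\Psi_n(\theta)\ge\Psi_n(\theta_0)\ge P_nh_0-m/n-\kappa\ge w\{1-(2-2\gamma)\beta\}\ge we^{-C\alpha}.\tag{3.3}$$

The score at $\theta_0$ involves

$$G_1=w^{-1}P_n(h_0\,x),\qquad G_2=w^{-1}P_n\{h_0\,(xx^T-I)+\kappa I\}.$$

Both have mean zero, and

$$E|(1+\alpha)G_1|^2=pV/n,\qquad E\|G_2\|_F^2\le Cp^2V/n.\tag{3.4}$$

For a set $T$ of indices, let $R_T=\sum_{i\in T}(X_i-\bar X_T)(X_i-\bar X_T)^T$, where $\bar X_T$ is the mean over $T$. Put $\ell_k=\log(en/k)$, and note that $k\ell_k$ increases on $(0,n]$.

**Lemma 3·1.** *Under A1, with probability tending to one, the following hold for every $k$ and every $T$ of size $k$:*

*(a) $(\det R_T)^{1/p}\ge(k-p-1-r)\exp\{-4k\ell_k/(rp)\}$ whenever $0<r<k-p-1$;*

*(b) $\|\sum_{i\in T}X_iX_i^T\|\le C(p+k\ell_k)$;*

*(c) $cp\le|X_i|^2\le Cp$ for all $i$.*

*Proof.* The determinant of $R_T$ is distributed as a product of independent variables $\chi^2_{k-1},\dots,\chi^2_{k-p}$. The digamma function at $x>\frac12$ exceeds $\log(x-\frac12)$, so

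$$E(\chi^2_\nu)^{-r/2}=2^{-r/2}\frac{\Gamma\{(\nu-r)/2\}}{\Gamma(\nu/2)}\le(\nu-r-1)^{-r/2}\qquad(0<r<\nu-1).$$

By Markov's inequality, (a) fails for given $T$ and $r$ with probability at most $e^{-2k\ell_k}$. The right-hand side of (a) is nonrandom, so the same bound holds for its supremum over $r$. There are at most $e^{k\ell_k}$ sets of size $k$, and $\sum_{k>p}e^{-k\ell_k}\to0$.

The largest singular value of a $k\times p$ standard normal matrix exceeds $k^{1/2}+p^{1/2}+t$ with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Taking $t^2=4k\ell_k+2p$ and summing over $T$ gives (b). Part (c) follows from A1 and the Chernoff bounds for $\chi_p^2$. □

Bounds of type (b), and their use in §3·2, are standard in algorithmic robust statistics (Diakonikolas et al., 2019). Part (a) is what locates the threshold.

By passing to subsequences, we may treat the two ranges of $\alpha$ below separately.

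### 3·2. The range $\alpha p\le(\log p)^2$

Let $\theta$ be any maximiser for any admissible replacement. It solves (2.2), with $0<u<1$. Put

$$b=\alpha p/2,\qquad N=nW_n=n\kappa/u,\qquad x=w/W_n=u/\beta,\qquad \ell=\log(e/W_n).$$

Since $w\ge e^{-b}$, we have $\ell\le1+b+\log x$. By (2.2),

$$\Psi_n(\theta)=(1-u)^{b+1}\,W_n\,(\det S_\pi)^{-\alpha/2}.\tag{3.5}$$

*Step 1: the total weight cannot collapse.* Let $k=\lfloor N-m\rfloor$. By (3.2), $k-p-1\ge N\{1-(1-2\gamma)u\}$. The values $h_\theta(X_i)$ at the retained observations lie in $[0,1]$ and add up to at least $k$. They therefore dominate a convex combination of indicators of sets of size $k$. Hence $NS_\pi$ dominates a convex combination of the matrices $R_T$ with $|T|=k$.

Use the concavity of $\det^{1/p}$ and Lemma 3·1(a) with $r=tN$. For $0<t<1-(1-2\gamma)u$ this gives

$$(\det S_\pi)^{1/p}\ge\{1-(1-2\gamma)u-t\}\exp\{-4\ell/(tp)\}.$$

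Combining this with (3.3) and (3.5),

$$\log x\le C\alpha+b\log\frac{1-u}{1-(1-2\gamma)u-t}+\frac{2\alpha\ell}{t}.\tag{3.6}$$

The middle term explains the threshold. Choosing $N$ observations can shrink the scatter by a factor of about $1-(p+m)/N$, but the estimating equation inflates it again by the reciprocal of $1-n\kappa/N$.

Take $t=\gamma u$. The middle term of (3.6) is then negative, and so $\log x\le C+C(1+b+\log x)/x$. It follows that $x\le C(1+b)$, whence $u\le p^{-1+o(1)}$ and $\ell\le p^{o(1)}$. Now apply (3.6) again with $t=p^{-1/2}$, to obtain

$$\log x\le p^{-1/2+o(1)},\qquad u\le\alpha\{1+o(1)\}.\tag{3.7}$$

*Step 2: the weights are nearly uniform.* By (2.2), $\sum_i\pi_id_i^2=p(1-u)$. Therefore

$$\sum_i\pi_i\log(n\pi_i)=-\log W_n-b(1-u)\le\log x+bu\le p^{-1/2+o(1)}.$$

Let $\pi_i'=\pi_i$ for retained observations and $\pi_i'=0$ for replaced ones, and put $a_i=|\pi_i'-1/n|$. Then $a_i\le1/N$. Pinsker's inequality and $m/n\le\alpha$ give $\sum_ia_i\le p^{-1/5}$. So $(Na_i)$ is dominated by a convex combination of indicators of sets of size $\lceil Np^{-1/5}\rceil$. Since $p/N\le u$, Lemma 3·1(b) gives

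$$\Big\|\sum_ia_iX_iX_i^T\Big\|\le C\{u+p^{-1/5}(\ell+\log p)\}\le p^{-1/5+o(1)}.$$

As $n\ge p^2$, both $|P_nx|$ and $\|P_nxx^T-I\|$ are $O_P(p^{-1/2})$. With the Cauchy–Schwarz inequality we conclude that

$$\Big|\sum_i\pi_i'-1\Big|+\Big|\sum_i\pi_i'X_i\Big|+\Big\|\sum_i\pi_i'X_iX_i^T-I\Big\|\le p^{-1/5+o(1)}.\tag{3.8}$$

Put $A=\sum_i\pi'_i(X_i-\mu)(X_i-\mu)^T$. By (3.8), $\|A-I-\mu\mu^T\|=o(1+|\mu|^2)$. Next, $m/N\le u$ and $d^2e^{-\alpha d^2/2}\le2/(e\alpha)$. So by (3.7) the sum of $\pi_id_i^2$ over the replaced observations is at most $2u/(e\alpha)\le3/4$.

The second equation of (2.2) now gives $A\preceq\Sigma\preceq5A$. The first equation and the Cauchy–Schwarz inequality give

$$\Big|\sum_i\pi_i'(X_i-\mu)\Big|\le u^{1/2}\|\Sigma\|^{1/2}=o(1+|\mu|).$$

By (3.8), $|\mu|=o(1)$, and Theorem 2·3 follows in this range.

*Step 3: uniqueness and expansion when $m=0$.* By (2.2) and (3.8), every maximiser lies in the convex set

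$$\mathcal N=\{\theta:|\mu|\le p^{-1/6},\ \|\Sigma-I\|\le p^{-1/6}\}.$$

It is also a fixed point of the map $F(\theta)=(\bar Y_\pi,\,S_\pi/(1-u))$. We show that $F$ is a strong contraction on $\mathcal N$.

By Lemma 3·1(c), $|\log\{h_\theta(X_i)/h_0(X_i)\}|\le C\alpha p^{5/6}\to0$ on $\mathcal N$. Hence $\pi_i\le2h_0(X_i)/(nw)$ and $u\le2\alpha$ there.

Regard $\Phi_i=(X_i,\,X_iX_i^T-I)$ as a Euclidean vector, and let $T_i=h_0(X_i)\Phi_i\Phi_i^T/(nw)$. Direct calculation gives $\|\sum_iET_i\|\le2+\beta^2p\le3$. By A1 and $nw\ge p/\alpha$, we have $E\max_i\|T_i\|\le C\alpha p$. Independent positive semidefinite matrices of order $d\ge2$ satisfy

$$E\Big\|\sum_iT_i\Big\|\le C\Big\{\Big\|\sum_iET_i\Big\|+(\log d)\,E\max_i\|T_i\|\Big\}$$

(Tropp, 2016, Theorem 5.1). Thus $\|\sum_i\pi_i\Phi_i\Phi_i^T\|\le L=(\log p)^4$ throughout $\mathcal N$. In particular $|\bar Y_\pi|\le L^{1/2}$ and $\|S_\pi\|_F\le Cp^{1/2}$.

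The weights $\pi_i$ are proportional to $\exp\langle\zeta,\Phi_i\rangle$, where $\zeta=\alpha(B\mu,-B/2)$ is $C\alpha$-Lipschitz in $\theta$ for the norm $\|\cdot\|_F$. The derivative of $\sum_i\pi_i\Phi_i$ with respect to $\zeta$ is the covariance matrix of $\Phi$ under $\pi$. So $\bar Y_\pi$ and $S_\pi$ are $C\alpha L^{3/2}$-Lipschitz. The gradient of $\log W_n$ has norm at most $C\alpha p^{1/2}$, so $u$ is $C\alpha^2p^{1/2}$-Lipschitz. The Lipschitz constant of $F$ on $\mathcal N$ is therefore at most

$$C(\alpha L^{3/2}+\alpha^2p)\le p^{-3/4}.$$

The maximiser $\hat\theta$ is thus unique, and $\|\hat\theta-F(\theta_0)\|_F\le2p^{-3/4}\|F(\theta_0)-\theta_0\|_F$. With all quantities evaluated at $\theta_0$,

$$F(\theta_0)-\theta_0=\Big(\frac{wG_1}{W_n},\ \frac{wG_2-W_n\bar Y_\pi\bar Y_\pi^T}{W_n-\kappa}\Big).$$

Since $W_n/w\to1$ and $\alpha\to0$, (3.4) gives

$$\|\hat\theta-\theta_0\|_F^2=O_P(p^2V/n),\qquad|\hat\mu-(1+\alpha)G_1|^2=o_P(pV/n).\tag{3.9}$$

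Also $\|\hat\Sigma-I\|\le p^{-1/6}$.

### 3·3. The range $\alpha p\ge(\log p)^2$

Call a sequence *negligible* if it is $O(p^{-M})$ for every $M$. The letter $\epsilon$ denotes a nonrandom negligible sequence, which may change from line to line. By (3.1), $v/n$ is negligible. Let $W(\theta)=Eh_\theta(X)$.

**Lemma 3·2.** *Fix $c_0>0$ and put $s=e^{-c_0\alpha p}$. In this range, with probability tending to one,*

$$P_n\min(h_\theta,s)\le(1+\epsilon)W(\theta)+\epsilon\kappa\qquad\text{for all }\theta.$$

*Proof.* We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet & Lugosi, 2005, Theorem 5.1). For a class of sets with growth function $\mathbb S$, put $\Delta=4\{\log\mathbb S(2n)+\log(4/\delta)\}/n$. With probability at least $1-\delta$, every set $E$ in the class has $P_nE-PE\le(\Delta P_nE)^{1/2}$, and hence $P_nE\le PE+(\Delta PE)^{1/2}+\Delta$.

Ellipsoids form a class of dimension $O(p^2)$. With $\delta=e^{-p}$, A1 and A2 therefore give $\Delta\le Cp^3/n\le Cp^2\kappa$. Apply the bound to $E=\{h_\theta>y\}$ and integrate over $0<y<s$. By the Cauchy–Schwarz inequality,

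$$P_n\min(h_\theta,s)\le W+(\Delta sW)^{1/2}+\Delta s.$$

The result follows because $\Delta s/\kappa$ is negligible. □

Let $z=(\det B)^{\alpha/2}$, and let $\lambda_1,\dots,\lambda_p$ be the eigenvalues of $B$. A normal integral gives

$$zW(\theta)=w\,z^\beta e^{-\alpha D(\theta)},\qquad D(\theta)=\frac1{2\alpha}\sum_j\log\frac{1-\beta+\beta\lambda_j}{\lambda_j^\beta}+\frac12\mu^TB(I+\alpha B)^{-1}\mu.\tag{3.10}$$

Here $D$ is a multiple of the logarithmic divergence studied by Jones et al. (2001).

The function $t\mapsto\beta^{-1}\log(1-\beta+\beta e^t)-t$ is convex and vanishes with its derivative at zero. On $[-1,1]$ its second derivative is at least $c$, uniformly in $0<\beta\le1/2$. So the function is at least $c\min(t^2,|t|)$. Consequently, any bound $D(\theta)\le C_1$ implies, with $C$ depending on $C_1$,

$$C^{-1}I\preceq\Sigma\preceq CI,\qquad\|\theta-\theta_0\|_F^2\le CD(\theta).\tag{3.11}$$

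We shall repeatedly use the inequality $y^\beta\le1-\beta+\beta y$ for $y>0$.

*Step 1: few observations have large weight.* Let $\theta$ be any maximiser for any admissible replacement. By (3.3), $z\ge we^{-C\alpha}$, so $(\det B)^{1/p}\ge e^{-2}$.

Take $k=\lfloor(1-\gamma)n\kappa\rfloor-m$. By (3.2), $k-p-1\ge\gamma n\kappa$. Also $k\ell_k\le n\kappa\log(e/\kappa)\le Cn\kappa p$. Lemma 3·1(a) with $r=\gamma n\kappa/2$ gives $\{\det(R_T/k)\}^{1/p}\ge c$ for all $T$ of size $k$. Hence, for some constant $c_0>0$,

$$\max_{i\in T}(X_i-\mu)^TB(X_i-\mu)\ge\operatorname{tr}(BR_T/k)\ge p\{\det B\,\det(R_T/k)\}^{1/p}\ge2c_0p.$$

So fewer than $k$ of the $X_i$ have $h_\theta(X_i)>s=e^{-c_0\alpha p}$. By Lemma 3·2,

$$W_n\le\frac{m+k}{n}+P_n\min(h_\theta,s)\le(1+\epsilon)W+(1-\gamma/2)\kappa.$$

Insert this in (3.3) and use (3.10):

$$(1+\epsilon)z^\beta e^{-\alpha D}\ge e^{-C\alpha}+\beta\gamma z/2\ge e^{-C\alpha}(\gamma z/2)^\beta.$$

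The factor $z^\beta$ cancels, leaving $D\le C$. By (3.11), Theorem 2·3 holds in this range too, and its proof is complete.

*Step 2: when $m=0$, no observation has large weight.* The bounds just obtained and Lemma 3·1(c) give $h_\theta(X_i)\le e^{-c\alpha p}$ for every $i$. Lemma 3·2 now yields $W_n\le(1+\epsilon)W+\epsilon\kappa$. By Chebyshev's inequality, $\Psi_n(\theta_0)\ge(1-\epsilon)(1-\beta)w$. Therefore

$$(1+\epsilon)z^\beta e^{-\alpha D}\ge(1-\epsilon)(1-\beta+\beta z)\ge(1-\epsilon)z^\beta.$$

Thus $D$ is negligible, and by (3.11) so is $\|\theta-\theta_0\|_F$.

*Step 3: uniqueness and expansion.* Let $Q_n=\Psi_n/(\alpha w)$ and $Q=EQ_n$. By (3.10),

$$\alpha Q=z^\beta e^{-\alpha D}-\beta z\le1-\beta-z^\beta(1-e^{-\alpha D}),$$

with equality at $\theta_0$. So $\nabla Q(\theta_0)=0$, and $J=-\nabla^2Q(\theta_0)\succeq\nabla^2D(\theta_0)\succeq cI$. Since $Q$ is even in $\mu$, the matrix $J$ is block diagonal. By (3.10), its $\mu$ block is $(1+\alpha)^{-1}I$. Differentiating (2.1) gives $\nabla Q_n(\theta_0)=(G_1,G_2/2)$.

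The derivatives of $zh_\theta(x)/(\alpha w)$ of order at most three are bounded, near $\theta_0$, by $p^C(1+|x|)^Czh_\theta(x)/w$. On the ball $\|\theta-\theta_0\|_F\le p^{-2}$ we have $z\le2$ and $h_\theta(X_i)\le2h_0(X_i)$, by Lemma 3·1(c). On that ball, therefore,

$$\|\nabla^3Q_n\|\le p^C(1+P_nh_0/w).\tag{3.12}$$

Moreover $E\|\nabla^2Q_n(\theta_0)+J\|_F^2\le p^Cv/n$, which is negligible.

Hence $\nabla^2Q_n+J$ is uniformly negligible on the ball of negligible radius that contains all the maximisers. The maximiser is thus unique, and

$$\hat\theta-\theta_0=(J^{-1}+E_n)(G_1,G_2/2),$$

where $\|E_n\|$ is negligible. By (3.4), the expansion (3.9) holds in this range as well. So does $\|\hat\Sigma-I\|\to0$.

### 3·4. The distribution of the estimated mean

Uniqueness and part (iii) of Theorem 2·2 are now proved. By (3.4) and (3.9), part (i) will follow if $|G_1|^2/E|G_1|^2\to1$ in probability.

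Write $nwG_1=\sum_ir_iU_i$, where $r_i=h_0(X_i)|X_i|$ and the $U_i$ are independent uniform directions. Given the $r_i$, the squared length of this sum has mean $\sum_ir_i^2$ and variance at most $2(\sum_ir_i^2)^2/p$. It is therefore enough to show that $n^{-1}\sum_i\xi_i\to1$ in probability, where $\xi_i=r_i^2/Er_1^2$.

By A2, $nw^2v\ge pe^{-\beta p/2}$. Hence

$$\frac{\xi_1}{n}\le\frac{(1+2\alpha)|X_1|^2}{p^2}\exp(\beta p/2-\alpha|X_1|^2).$$

Under the law weighted by $\xi_1$, the variable $(1+2\alpha)|X_1|^2$ is $\chi^2_{p+2}$. Since $\alpha/(1+2\alpha)\ge2\beta/3$, the right-hand side is at most $2/p$ with weighted probability tending to one. That is, $E\{\xi_1\,1(\xi_1>2n/p)\}\to0$. The average of the variables $\xi_i1(\xi_i\le2n/p)$ has variance at most $2/p$, so the required convergence follows.

Finally, set $\hat\mu=0$ on the rotation-invariant event where there is no unique minimiser. By equivariance, $\hat\mu=|\hat\mu|U$ in distribution, with $U$ uniform on the sphere and independent of $|\hat\mu|$. Since $p^{1/2}a^TU$ is asymptotically $N(0,1)$, part (ii) follows from (i). □

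## 4. Roots below the threshold

In practice one solves (2.2) by iteration, and a useful root may exist when a minimiser does not. For fixed $\alpha$, the exponential rate of $n^*$ is $\rho^*=\frac12\log(1+\alpha)$. Roots appear at the smaller rate

$$\rho_0=\frac12\Big\{\log(1+\alpha)-\frac{\alpha}{1+\alpha}\Big\}.$$

This is the point at which the law of large numbers for $P_nh_0$ sets in. That transition is known from sums of random exponentials (Ben Arous, Bogachev & Molchanov, 2005) and from kernel density estimation (Biroli & Mézard, 2024).

**Theorem 4·1.** *Fix $\alpha\in(0,1]$. Let the data be an uncontaminated $N_p(0,I)$ sample, with $p\to\infty$ and $p^{-1}\log n\to\rho<\infty$. If $\rho\ne\rho_0$, there is a $\delta>0$ such that, with probability tending to one:*

*(i) for $\rho<\rho_0$, equations (2.2) have no root with $|\mu|\le\delta p^{1/2}$ and $\|\Sigma-I\|\le\delta$;*

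*(ii) for $\rho>\rho_0$, $H_n$ has a strict local minimiser with $\|\theta-\theta_0\|_F\le e^{-\delta p}$.*

*Proof.* Let $\Lambda(t)=(t-1-\log t)/2$. The tail of $\chi^2_p/p$ beyond $t$, on either side of 1, has probability at most $e^{-p\Lambda(t)}$. Note that $\Lambda(1-\beta)=\rho_0$.

(i) Choose $t\in(1-\beta,1)$ with $\Lambda(t)>\rho$. With probability tending to one, every $|X_i|^2$ is at least $tp$. On the other hand,

$$E\{h_0\,1(|X|^2\ge tp)\}=w\operatorname{pr}\{(1-\beta)\chi_p^2\ge tp\}\le we^{-2cp}.$$

So $P_nh_0\le we^{-cp}$, by Markov's inequality. In the stated region, Lemma 3·1(c) gives $h_\theta(X_i)\le e^{C\delta p}h_0(X_i)$. For small $\delta$ we therefore have $W_n<\kappa$ throughout the region, which excludes a root.

(ii) Since $\alpha(1-\beta)=\beta$, we can choose $t<1-\beta$ with $\rho+\alpha t/2>\rho^*$. Let $g$ satisfy $|g(x)|\le p^C(1+|x|)^Ch_0(x)/w$. The part of $g$ on $\{|x|^2<tp\}$ has exponentially small absolute mean. The sample average of the remaining part has variance at most $p^Ce^{-\alpha tp/2}/(nw)$, which is also exponentially small.

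Hence $P_nh_0/w-1$, $\nabla Q_n(\theta_0)$ and $\nabla^2Q_n(\theta_0)+J$ are all exponentially small with probability tending to one. The bounds $J\succeq cI$ and (3.12) did not use A2. They show that $Q_n$ is strongly concave on a ball of radius $p^{-C}$ about $\theta_0$. Its maximiser on that ball is therefore exponentially close to $\theta_0$, and in particular is interior. □

## 5. Concluding remarks

For fixed $\alpha$ and normal data with $n\approx e^{\rho p}$, there are three regimes.

- If $\rho<\rho_0$, the estimating equations have no root near the truth.
- If $\rho_0<\rho<\rho^*$, they have a very accurate root, but the criterion is unbounded below. The root cannot then be justified as a minimum divergence estimate.
- Once $n\ge(1+\eta)n^*$, the global minimiser is accurate and (1.2) applies.

The minimum divergence principle thus needs about $e^{\beta p/2}$ times as much data as its own estimating equations, to exponential order.

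Lowering $\alpha$ helps only down to $\alpha=2/p$, and the requirement $n>ep^2/2$ remains. Componentwise and composite methods are not subject to this bound, because they fit low-dimensional margins. When the full model is fitted, the number $n\kappa-p$ is worth reporting together with the efficiency. If it is negative there is no estimate, and otherwise it bounds the number of outliers that can be tolerated.

We have not described the window $n=\{1+o(1)\}n^*$, where a minimiser may exist without being accurate. Nor does Theorem 4·1 say that any particular algorithm finds the good root. The proofs in §3 use normality, notably through the distribution of the Wishart determinant, and we leave other elliptical families open.
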